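# A Tight Bound for Johnson's MAX-SAT Algorithm with a Greedy Variable Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Friesen, and Zheng proved that Johnson's algorithm for weighted Maximum Satisfiability satisfies weight at least $W/2+(\mathrm{OPT}-W/2)/3$, where $W$ is the total weight. This gives performance ratio $2/3$. We give a deterministic greedy rule for choosing the next variable under which the constant $1/3$ becomes $1/\sqrt5$, for arbitrary weights and clause lengths. The performance ratio of the resulting algorithm is exactly $(5+\sqrt5)/10\approx0.7236$. The constant $1/\sqrt5$ is best possible among deterministic adaptive priority algorithms that see the clauses of a variable only in their current reduced form, without clause names and without the signs of the other variables.

## 1. INTRODUCTION

The Maximum Satisfiability problem (MAX-SAT) asks for a truth assignment that satisfies clauses of maximum total weight. It is NP-hard to approximate within any constant ratio above $7/8$ [8]. Linear programming gives ratio $3/4$ [16, 7], and a recent algorithm based on semidefinite programming gives $5/6$ [5].

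The oldest approximation algorithm for the problem is Johnson's [9], which fixes the variables one at a time by a simple greedy rule. Write $\mathrm{wt}_{\rm tot}$ for the total weight of an instance, $\mathrm{wt}_{\rm opt}$ for its optimum, and $\mathrm{wt}_{\rm alg}$ for the weight satisfied by the algorithm under discussion. The main theorem of Chen, Friesen, and Zheng [3] (see also [6]) states that Johnson's Algorithm achieves $(\mathrm{wt}_{\rm opt}+\mathrm{wt}_{\rm tot})/3$. Equivalently,

$$\mathrm{wt}_{\rm alg}-\tfrac12\mathrm{wt}_{\rm tot}\ \ge\ \alpha\left(\mathrm{wt}_{\rm opt}-\tfrac12\mathrm{wt}_{\rm tot}\right)\tag{1}$$

holds with $\alpha=1/3$. They deduced the tight performance ratio $2/3$, and asked whether a random variable order, or some other simple modification, does better.

Later work answered these questions with randomization or with a second pass. Costello, Shapira, and Tetali [4] showed that a random order gives ratio $2/3+c$ for a small constant $c>0$. Poloczek and Schnitger [13] reached $3/4$ by choosing the truth values at random, and simpler algorithms followed [15, 2]. Poloczek, Schnitger, Williamson, and van Zuylen [14] obtained $3/4$ deterministically in two passes.

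Less is known about algorithms that remain deterministic and greedy. If the order is imposed from outside, $2/3$ is optimal [14]. Algorithms that choose the next variable from local information are modeled by the *adaptive priority algorithms* of Borodin, Nielsen, and Rackoff [1]. Poloczek [12, 14] proved an upper bound of $(3+\sqrt{33})/12\approx0.7287$ on their ratio, in a model that hides the signs of the other variables in a clause. To our knowledge, no deterministic priority algorithm with a ratio above $2/3$ was known, even with full clause information. See [11, 10] for the known bounds and open problems.

In this paper we keep Johnson's rule for the truth values and change only the order of the variables. We prove the following.

- A deterministic greedy order gives (1) with $\alpha=1/\sqrt5$ on every weighted instance. For clauses of bounded length, the algorithm uses $O(L\log L)$ arithmetic operations on a formula of size $L$.

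- No deterministic adaptive priority algorithm with *reduced data items* satisfies (1) for any $\alpha>1/\sqrt5$, whatever rule it uses for the truth values. Reduced data items show neither clause names nor the signs of other variables, and they suffice for our algorithm.

- The performance ratio of our algorithm is exactly $(5+\sqrt5)/10\approx0.7236$. This closes more than nine tenths of the gap between $2/3$ and Poloczek's bound.

The idea is to postpone a variable until its preference for one value exceeds a threshold. When no variable qualifies, the thresholds are gradually lowered. A variable fixed under a lowered threshold passes a *debt* to its neighbors, which raises their thresholds. When the lowering ends, the remaining formula is balanced enough for any order to work.

As in [3], the analysis compares the run with a fixed optimal assignment, and it gives geometrically decreasing coefficients to the clauses that this assignment can no longer satisfy. The thresholds, the debts, and their accounting are the new ingredients. The upper bound uses an adversary of the kind introduced by Poloczek [12], built from equivalences and unit clauses and tuned here to inequality (1).

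Section 2 gives the definitions and recalls Johnson's rule. Section 3 presents the algorithm and proves the main lemma. Section 4 derives the guarantee and the two tightness results. Some elementary estimates are verified in the Appendix.

## 2. PRELIMINARY

An instance $\phi$ of MAX-SAT is a list of nonempty clauses $C$, with positive weights $w_C$, on variables $x_1,\dots,x_n$. Clauses may be repeated. As usual, no clause contains a variable twice. The *performance ratio* of an algorithm is the infimum of $\mathrm{wt}_{\rm alg}(\phi)/\mathrm{wt}_{\rm opt}(\phi)$ over all instances.

Consider a partial assignment. A variable or literal is *active* if it has no value yet. A clause is *satisfied* if it has a true literal, *killed* if all its literals are false, and *open* otherwise. The *length* $|C|$ of a clause that is not satisfied is its current number of active literals. For an active variable $x$, a sum over $C\ni x$ ranges over the open clauses containing either literal of $x$. For an active literal $\ell$, a sum over $C\ni\ell$ ranges over the open clauses containing that literal.

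Put $m_k=2^{1-k}$. The *bias* of an active literal $\ell$ is

$$B(\ell)=\sum_{C\ni\ell}w_Cm_{|C|}-\sum_{C\ni\bar\ell}w_Cm_{|C|}.$$

*Johnson's rule* makes true the literal of a given variable whose bias is nonnegative, choosing the positive literal in a tie. Johnson's Algorithm applies this rule to $x_1,\dots,x_n$ in turn. Let

$$M=\sum_{C\text{ not satisfied}}w_C\,2^{-|C|}.$$

Making $\ell$ true decreases $M$ by $B(\ell)/2$, so Johnson's rule never increases $M$. Once all variables have values, $M$ is the weight of the killed clauses.

The *reduced data item* of an active variable $x$ consists of the name of $x$ and an unordered list with one entry for each open clause containing $x$. The entry gives the weight of the clause, the sign of $x$ in it, and the names of its other active variables. It does not give their signs, and it does not identify the original clause.

A *deterministic adaptive priority algorithm* works in rounds. In each round it chooses a total order on all possible data items, which may depend on $n$ and on all earlier items and decisions. Among the items of the active variables, it receives the first in that order. It must then assign that variable irrevocably. Its time and memory are unrestricted.

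## 3. THE MAIN LEMMA

We use the constants

$$r=\frac{\sqrt5-1}{2},\qquad a=r^2=1-r,\qquad T=\frac r2,\qquad \lambda=2r^3,\qquad d^*=\frac{5\sqrt5-9}{16}.$$

Numerically, $r\approx0.6180$, $a\approx0.3820$, $T\approx0.3090$, $r^3\approx0.2361$, and $r^4\approx0.1459$. The relation $r^2+r=1$ gives

$$2a(1+T)=1,\qquad \lambda(1+T)=1-a,\qquad 1+a=2(1-T)=\sqrt5\,r,\qquad r^4=3a-1.\tag{2}$$

The algorithm maintains a *rate* $d\in[0,d^*]$ and a *debt* $D(x)$ for each active variable. Let $w_2(x)$ be the total weight of the open clauses of length two that contain $x$. The *threshold* of $x$ is

$$H_d(x)=D(x)+\sum_{C\ni x}w_C\left(r^{|C|-1}-m_{|C|}\right)-d\,w_2(x).$$

We say that $x$ is *ready at rate $d$* if $|B(x)|\ge H_d(x)$. A variable that is ready at one rate is ready at every larger rate. The algorithm is given in Fig. 1.

> **Ordered Johnson's Algorithm.**
>
> 1. Set $d=0$, and set $D(x)=0$ for every variable $x$.
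> 2. **While** some active variable is ready at rate $d^*$:
>    - replace $d$ by the least rate in $[d,d^*]$ at which some active variable is ready;
>    - let $x$ be the active variable of least index that is ready at rate $d$;
>    - for each open clause $C$ of length two containing $x$, add $d\,w_C$ to the debt of its other active variable;
>    - assign $x$ by Johnson's rule.
> 3. Assign the remaining variables by Johnson's rule, in order of index.

**FIG. 1.** The Ordered Johnson's Algorithm.

This is an adaptive priority algorithm with reduced data items. The debts are determined by the earlier items. In step 2, items are ordered by the least rate in $[d,d^*]$ at which they are ready ($\infty$ if there is none), and then by index. Step 3 begins when an item with value $\infty$ is received. The algorithm also fits Model 1 of Pena and Borodin [11], whose items give clause names and lengths in place of the names of other variables.

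For an implementation, keep the numbers $(H_0(x)-|B(x)|)/w_2(x)$ in a heap. If $w_2(x)=0$, use $-\infty$ or $+\infty$ according to whether $x$ is ready. Keep the ready variables in a second heap ordered by index. A clause of original length $k_C$ causes $O(k_C^2)$ updates, so $O((n+\sum_Ck_C^2)\log n)$ arithmetic operations suffice. For rational weights, the successive rates solve a triangular linear system over $\mathbb Q(\sqrt5)$ with coefficients of polynomial size. Thus exact computation takes polynomial time.

For the analysis we measure the rate by a *clock* $t\in[0,T]$, defined by $d=\delta(t)$, where

$$\delta(t)=\frac a2\left(\frac1{(1-2at)^2}-1\right).$$

This function increases from $\delta(0)=0$ to $\delta(T)=1/(8a)-a/2=d^*$. We let the clock move continuously between assignments, and we advance it to $T$ at the end of step 2. *While the clock moves, no active variable is ready*, except at the instant when it stops.

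Define

$$\tau_2(t)=\tfrac12-a-\delta(t),\qquad \tau_k(t)=r^{k-1}-m_k\quad(k\ne2),$$

so that $H_{\delta(t)}(x)=D(x)+\sum_{C\ni x}w_C\tau_{|C|}(t)$. Define also

$$\Theta_k(t)=\int_0^t\tau_k(s)\,ds,\qquad \chi_k(t)=(a+\lambda t)\tau_k(t)-\lambda\Theta_k(t),\qquad f(t)=\delta(t)+\chi_2(t).$$

For $k\ne2$ we have $\Theta_k=t\tau_k$ and $\chi_k=a\tau_k$. In particular, $\tau_1=\Theta_1=\chi_1=0$. The following estimates are proved in the Appendix.

**LEMMA 3.1.** *Let $0\le t\le T$. Then:*

(a) $(1+T-t)\,\delta(t)=t/2-\Theta_2(t)$.

(b) $\Theta_2(T)=r^4/8$ *and* $\Theta_2(t)\ge\max\{0,\ at-1/9\}$.

(c) $f(t)\ge\max\{1-5a/2,\ t-a/2\}>0$.

(d) *For $k\ge3$, we have* $(k-1)r^k/2\le r^3$, $\ 2m_k-r^{k-1}\le1/8$, *and* $(k-2)3^{1-k}\le r^{k+1}$.

(e) *For $k\ge4$, we have* $t(2m_k-r^k)\le3^{1-k}$.

Now fix an instance and an optimal assignment $\sigma$. A literal is *good* if $\sigma$ makes it true, and *bad* otherwise. Let $\ell_y$ be the good literal of the variable $y$. A clause that is not satisfied has *type* $(i,j)$ if it has $i$ good and $j$ bad active literals.

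Suppose step 2 assigns $x$ at time $t$. Each open clause $C\ni x$ of length $k\ge2$ is either satisfied or shortened. We say that $C$ *touches* each of its other $k-1$ active variables $y$. The touch removes or doubles the contribution of $C$ to $B(\ell_y)$, so it changes $B(\ell_y)$ by $\varepsilon w_Cm_k$ with $\varepsilon=\pm1$.

The touch is *upward* ($\varepsilon=1$) if $C$ is satisfied and contains $\bar\ell_y$, or if $C$ is shortened and contains $\ell_y$. Otherwise it is *downward* ($\varepsilon=-1$).

**DEFINITION.** Each variable $y$ has an *account* $A(y)$, initially zero. A touch of $y$ by $C$ at time $t$ adds to $A(y)$ the weight $w_C$ times the following *payment*.

| Clause $C$ | Downward touch | Upward touch |
|---|---|---|
| $k=2$ | $-\delta(t)$ | $t-\delta(t)$ |
| $k\ge3$, satisfied | $r^k/2$ | $r^k/2$ |
| $k\ge3$, shortened | $0$ | $3^{1-k}$ |

A satisfied clause has *coefficient* $g(C)=0$. A clause of type $(i,j)$ has coefficient

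$$g(i,j)=\begin{cases}a+r^j&\text{if } i=0,\\ 3/10&\text{if } i\ge2\text{ and }j=0,\\ a&\text{otherwise.}\end{cases}$$

In particular, $g(0,0)=1+a$, $g(0,1)=1$, and $g(0,2)=2a$. The *potential* is

$$\Psi=\sum_Cw_C\,g(C)+\sum_{y\text{ active}}A(y).$$

The accounts are used only in the analysis. We need two lower bounds on them.

**LEMMA 3.2.** *Between assignments in step 2, and at its end, every active variable $y$ satisfies*

$$A(y)\ge-D(y)\tag{3}$$

*and*

$$A(y)\ge tB(\ell_y)+(T-t)D(y)-\sum_{C\ni y}w_C\Theta_{|C|}(t),\tag{4}$$

*where $t$ is the current time.*

*Proof.* A touch by a clause of length two raises $D(y)$ by $w_C\delta(t)$ and adds at least $-w_C\delta(t)$ to $A(y)$. Other touches leave $D(y)$ unchanged and have nonnegative payments. This proves (3).

Let $R$ be the right side of (4). Initially $R=A(y)=0$. While the clock moves, $A(y)$ is constant and

$$\frac{dR}{dt}=B(\ell_y)-H_{\delta(t)}(y)\le0,$$

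because $y$ is not ready. It remains to check that the increase of $R$ caused by a touch, per unit weight, is at most the payment.

If $k=2$, then $\Theta_1=0$ and Lemma 3.1(a) show that the increase is

$$\varepsilon t/2+(T-t)\delta(t)+\Theta_2(t)=(1+\varepsilon)t/2-\delta(t).$$

This equals the payment.

If $k\ge3$ and the clause is satisfied, the increase is $\varepsilon tm_k+\Theta_k(t)\le tr^{k-1}\le r^k/2$.

If $k\ge3$ and the clause is shortened, the increase is $\varepsilon tm_k+\Theta_k(t)-\Theta_{k-1}(t)$. This equals

$$\left(a+\frac{\varepsilon-1}4\right)t-\Theta_2(t)\quad\text{if }k=3,\qquad t\left((1+\varepsilon)m_k-r^k\right)\quad\text{if }k\ge4.$$

By Lemma 3.1(b) and (e), it is at most $0$ for $\varepsilon=-1$ and at most $3^{1-k}$ for $\varepsilon=1$. ∎

We can now prove the main lemma.

**LEMMA 3.3.** *The potential $\Psi$ never increases during step 2.*

*Proof.* Moving the clock does not change $\Psi$. Suppose the literal $\ell$ of $x$ is made true at time $t$. We omit the argument $t$. Since $x$ is ready and $B(\ell)\ge0$,

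$$B(\ell)-D(x)\ge\sum_{C\ni x}w_C\tau_{|C|}.\tag{5}$$

For an open clause $C\ni x$, let $G(C)$ be its old coefficient, minus its new coefficient, minus the payments for all its touches. The assignment decreases $\Psi$ by

$$A(x)+\sum_{C\ni x}w_CG(C).\tag{6}$$

We show that (6) is nonnegative. Below, $k$ is the length of $C$ before the assignment, and $i$ and $j$ count the good and bad literals among its *other* $k-1$ active literals.

*Case 1: $\ell$ is bad.* By (3) and (5),

$$A(x)\ge\sum_{C\ni x}w_C\tau_{|C|}-B(\ell).$$

Expanding $B(\ell)$, we see that it suffices to prove

$$G(C)\ge m_k-\tau_k\ \text{ if }\ell\in C,\qquad G(C)\ge-m_k-\tau_k\ \text{ if }\bar\ell\in C.\tag{7}$$

For $k=1$, the two values of $G$ are $1$ and $a-(1+a)=-1$, as required.

For $k=2$ there are four possibilities.

| $C$ contains | Other literal | $G(C)$ | Bound required in (7) |
|---|---|---|---|
| $\ell$ | good | $a+\delta$ | $a+\delta$ |
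| $\ell$ | bad | $2a-t+\delta$ | $a+\delta$ |
| $\bar\ell$ | good | $3/10-a-t+\delta$ | $a-1+\delta$ |
| $\bar\ell$ | bad | $a-1+\delta$ | $a-1+\delta$ |

The second row holds because $t\le T<a$. The third holds because $2a+T<13/10$.

Let $k\ge3$ and $\ell\in C$. The old coefficient is at least $a$, since $C$ has a bad literal. By Lemma 3.1(d),

$$G(C)\ge a-(k-1)r^k/2\ge a-r^3>\tfrac18\ge2m_k-r^{k-1}=m_k-\tau_k.$$

Let $k\ge3$ and $\bar\ell\in C$. The required bound is $-r^{k-1}$. If $i=0$, all touches are downward, and

$$G(C)=g(1,k-1)-g(0,k-1)=-r^{k-1}.$$

If $i\ge1$, then $g(i+1,j)=g(i,j)$ because $i+j\ge2$. Hence

$$G(C)=-i\,3^{1-k}\ge-2(k-2)3^{1-k}\ge-2r^{k+1}\ge-r^{k-1}.$$

*Case 2: $\ell$ is good.* Add $1-\lambda$ times (3) to $\lambda$ times (4), noting that $0<\lambda<1$. By (2), the coefficient of $D(x)$ in the result is $-(a+\lambda t)$. Using (5), we get

$$A(x)+aB(\ell)\ \ge\ (a+\lambda t)\bigl(B(\ell)-D(x)\bigr)-\lambda\sum_{C\ni x}w_C\Theta_{|C|}\ \ge\ \sum_{C\ni x}w_C\chi_{|C|}.$$

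It therefore suffices to prove

$$G(C)\ge am_k-\chi_k\ \text{ if }\ell\in C,\qquad G(C)\ge-am_k-\chi_k\ \text{ if }\bar\ell\in C.\tag{8}$$

For $k=1$, the two values of $G$ are $a$ and $1-(1+a)=-a$, as required.

For $k=2$, recall that $\chi_2=f-\delta$.

| $C$ contains | Other literal | $G(C)$ | Bound required in (8) |
|---|---|---|---|
| $\ell$ | good | $3/10+\delta$ | $a/2-f+\delta$ |
| $\ell$ | bad | $a-t+\delta$ | $a/2-f+\delta$ |
| $\bar\ell$ | good | $-t+\delta$ | $-a/2-f+\delta$ |
| $\bar\ell$ | bad | $2a-1+\delta$ | $-a/2-f+\delta$ |

All four rows follow from Lemma 3.1(c). The first uses $f>0$, the next two use $f\ge t-a/2$, and the last uses $f\ge1-5a/2$.

Let $k\ge3$ and $\ell\in C$. By Lemma 3.1(d),

$$G(C)\ge\tfrac3{10}-r^3>\tfrac a8\ge a(2m_k-r^{k-1})=am_k-\chi_k.$$

Finally, let $k\ge3$ and $\bar\ell\in C$. The required bound is $-ar^{k-1}=-r^{k+1}$.

- If $i=0$, then $G(C)=r^k-r^{k-1}=-r^{k+1}$.
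- If $1\le i\le k-2$, the coefficient remains $a$, and $G(C)=-i\,3^{1-k}\ge-r^{k+1}$.
- If $i=k-1$, then $G(C)=a-3/10-(k-1)3^{1-k}$. For $k=3$ this exceeds $-0.141>-r^4$. For $k\ge4$ we have $a-3/10>3^{1-k}$, so $G(C)\ge-(k-2)3^{1-k}\ge-r^{k+1}$.

This establishes (8) and the lemma. ∎

## 4. TIGHT BOUND FOR THE ORDERED JOHNSON'S ALGORITHM

The initial potential is controlled by the optimum. We show that the final potential controls Johnson's measure $M$, so that Lemma 3.3 connects the two.

**THEOREM 4.1.** *On every weighted MAX-SAT instance $\phi$, the Ordered Johnson's Algorithm satisfies clauses of weight at least*

$$\frac{\mathrm{wt}_{\rm tot}(\phi)}2+\frac1{\sqrt5}\left(\mathrm{wt}_{\rm opt}(\phi)-\frac{\mathrm{wt}_{\rm tot}(\phi)}2\right)=\frac{\mathrm{wt}_{\rm opt}(\phi)+r\,\mathrm{wt}_{\rm tot}(\phi)}{\sqrt5}.$$

*Proof.* Initially, a clause satisfied by $\sigma$ has coefficient at most $a$, and every other clause has coefficient at most $1$. By Lemma 3.3, throughout step 2 we have

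$$\Psi\le a\,\mathrm{wt}_{\rm opt}+(\mathrm{wt}_{\rm tot}-\mathrm{wt}_{\rm opt})=\mathrm{wt}_{\rm tot}-r\,\mathrm{wt}_{\rm opt}.\tag{9}$$

We claim that at the end of step 2,

$$\Psi\ge(1+a)M.\tag{10}$$

Apply (4) with $t=T$ to every active variable, and collect the terms belonging to each clause. A killed clause contributes $(1+a)w_C$ to both sides of (10). By (2), it suffices to show that every open clause of type $(i,j)$ and length $k=i+j$ satisfies

$$g(i,j)+Tm_k(i-j)-k\Theta_k(T)\ge(1-T)m_k.\tag{11}$$

For $k=1$, the left side is $a+T$ or $1-T$, and both equal $1-T$.

For $k=2$, Lemma 3.1(b) and (2) give $(1-T)/2+2\Theta_2(T)=a$. Thus (11) reads $g(i,j)+T(i-j)/2\ge a$. For the types $(2,0)$, $(1,1)$, and $(0,2)$, the left side is $3/10+T$, $a$, and $2a-T$, respectively. Each is at least $a$.

For $k\ge3$, substituting $\Theta_k(T)=T(r^{k-1}-m_k)$ turns (11) into

$$g(i,j)+m_k\bigl((2i+1)T-1\bigr)\ge kr^k/2.$$

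The right side decreases with $k$. It is below $0.355$ for $k=3$ and below $0.3$ for $k\ge4$. There are three cases for the left side.

- If $i=0$, it equals $a+r^k-(1+a)2^{-k}$. This is at least $a$, because $(2r)^k\ge(2r)^3>1+a$.
- If $i,j\ge1$, it is at least $a-(1-3T)/4>0.36$.
- If $j=0$, it exceeds $0.3$, and for $k=3$ it exceeds $0.5$.

This proves (10).

Step 3 does not increase $M$, and the final value of $M$ is $\mathrm{wt}_{\rm tot}-\mathrm{wt}_{\rm alg}$. By (9) and (10),

$$\mathrm{wt}_{\rm alg}\ge\mathrm{wt}_{\rm tot}-\frac{\mathrm{wt}_{\rm tot}-r\,\mathrm{wt}_{\rm opt}}{1+a}=\frac{r\,\mathrm{wt}_{\rm opt}+r^2\,\mathrm{wt}_{\rm tot}}{1+a}.$$

The theorem follows from $1+a=\sqrt5\,r$. ∎

**COROLLARY 4.2.** *The Ordered Johnson's Algorithm has performance ratio at least $\rho=(5+\sqrt5)/10$.*

*Proof.* Use $\mathrm{wt}_{\rm tot}\ge\mathrm{wt}_{\rm opt}$ and $(1+r)/\sqrt5=\rho$. ∎

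We next show that, with reduced data items, neither a different order nor a different rule for the values improves the constant in Theorem 4.1. The adversary follows the approach of Poloczek [12, 14]. We give the full argument.

**THEOREM 4.3.** *Let $\alpha>1/\sqrt5$. Every deterministic adaptive priority algorithm with reduced data items violates (1) on some instance whose clauses have weight one and length at most two, with repeated unit clauses allowed.*

*Proof.* Choose integers $1\le c<n$ such that $N=n-c$ is even. A *link* between literals $\ell$ and $\ell'$ is the pair of clauses $(\ell\vee\bar\ell')$ and $(\bar\ell\vee\ell')$. An assignment satisfies both clauses if it gives the two literals the same value, and exactly one otherwise.

Our instance will have one link on every pair of variables, and $c$ unit clauses on every variable. After $j$ assignments, each active variable $x$ then has $c+j$ open unit clauses. It also has two open clauses with every other active variable, one for each sign of $x$. Its data item is therefore determined by its name and the numbers $(u,v)$ of open unit clauses $(x)$ and $(\bar x)$.

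*The adversary.* Number the rounds $j=0,\dots,n-1$, and put

$$I_j=\begin{cases}\{(u,v):u+v=c+j,\ \ j\le u,v\le c\}&\text{if }j<c,\\ \{(u,v):u+v=c+j,\ \ |u-v|\le1\}&\text{if }j\ge c.\end{cases}$$

In round $j$, the adversary considers all items that belong to an active variable and have their pair in $I_j$. It presents the first of these in the algorithm's order. Let $y_j$ be the variable presented.

Call round $j$ *right* if $j\ge c$ and $j-c$ is even, and *wrong* otherwise. Let $\ell_j$ be the literal of $y_j$ that the algorithm makes true if the round is right, and the one it makes false if the round is wrong. Let $u_j$ be the number of unit clauses $(\ell_j)$ in the presented item.

After all rounds, define $\phi$ as follows. Put $p_j=u_j$ for $j<c$ and $p_j=c$ for $j\ge c$. Include $p_j$ copies of $(\ell_j)$ and $c-p_j$ copies of $(\bar\ell_j)$. For all $i<j$, link $\ell_i$ to $\ell_j$, with one kind of exception. If $j-c$ is positive and odd and $u_j$ is the smaller number in the presented pair, then $\ell_{j-1}$ is linked to $\bar\ell_j$ instead. There are at most $N/2$ exceptional links.

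*Consistency.* We show by induction that the run on $\phi$ is the run just described. Suppose they agree before round $j$. An ordinary link from an assigned variable $y_i$ to an active variable $y_h$ leaves the unit clause $(\ell_h)$ if round $i$ was right, and $(\bar\ell_h)$ if it was wrong. For $h\ge j$, the numbers of open unit clauses on $(\ell_h,\bar\ell_h)$ are thus as follows.

- If $j<c$, they are $(p_h,\ c-p_h+j)$. This pair lies in $I_j$, since $j\le p_h\le c$.
- If $j=c+2s$, they are $(c+s,\ c+s)$.
- If $j=c+2s+1$, they are $(c+s+1,\ c+s)$, except that the entries are interchanged when $h=j$ and the link to $y_{j-1}$ is exceptional.

In every case, all active variables have pairs in $I_j$, and $y_j$ has exactly the presented item. Hence the algorithm receives that item in round $j$.

*The count.* We have $\mathrm{wt}_{\rm tot}=n(n-1)+cn$. Let

$$E=\sum_{j<c}\left(p_j-\frac c2\right).$$

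Since $p_j\ge j$ for $j<c$, we have $E\ge-c/2$.

The algorithm satisfies $c-p_j$ of the original unit clauses on $y_j$ for $j<c$. It satisfies exactly half of the original unit clauses on the remaining variables. It satisfies both clauses of an ordinary link only if the two rounds are both right or both wrong. There are $N/2$ right rounds, so

$$\mathrm{wt}_{\rm alg}-\frac{\mathrm{wt}_{\rm tot}}2\le-E+\binom{N/2}2+\binom{c+N/2}2+\frac N2\le\frac{n^2+c^2}4.\tag{12}$$

Let $V$ be the weight satisfied by the assignment that makes every $\ell_j$ true. Then

$$V-\frac{\mathrm{wt}_{\rm tot}}2\ge E+\frac{cN}2+\binom n2-\frac N2\ge\frac{n^2+cn-c^2}2-n.\tag{13}$$

Let $n\to\infty$ with $c/n\to\gamma=\sqrt5-2$. The quotient of the last expressions in (12) and (13) tends to

$$\frac{1+\gamma^2}{2(1+\gamma-\gamma^2)}=\frac{10-4\sqrt5}{10\sqrt5-20}=\frac1{\sqrt5}.$$

Since $\mathrm{wt}_{\rm opt}\ge V$, inequality (1) fails for large $n$. ∎

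For our algorithm, these instances can be made almost satisfiable without losing tightness.

**THEOREM 4.4.** *The performance ratio of the Ordered Johnson's Algorithm is exactly $\rho=(5+\sqrt5)/10$.*

*Proof.* Apply the preceding construction to the Ordered Johnson's Algorithm, with $c/n\to\sqrt5-2$. Let $U$ be the total number of unit clauses $(\bar\ell_j)$ in $\phi$. Then $\mathrm{wt}_{\rm tot}(\phi)\le V+U+N/2$. By (12) and (13),

$$\mathrm{wt}_{\rm alg}(\phi)\le\frac{V+r\,\mathrm{wt}_{\rm tot}(\phi)}{\sqrt5}+o(n^2)\le\rho V+(1-\rho)U+o(n^2).\tag{14}$$

Note that $V=\Omega(n^2)$. If $U=0$, then $\phi$ already has ratio at most $\rho+o(1)$.

Otherwise, put $\omega_i=r^{3i}U$. Introduce variables $z_K,\dots,z_1$, placed in this order before all old variables, and form $\phi'$ as follows.

- Replace each unit clause $(\bar\ell_j)$ by a link between $z_1$ and $\ell_j$, with both clauses of weight one.
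- For $1\le i<K$, link $z_i$ to $z_{i+1}$, with both clauses of weight $\omega_i$.
- Add the unit clause $(\bar z_K)$ with weight $\omega_K$.

Suppose $z_K,\dots,z_{i+1}$ have been made false at rate $0$. Then $z_i$ has an open unit clause $(\bar z_i)$ of weight $\omega_i$, and open binary clauses of total weight $\omega_{i-1}$ for each sign. Since $r^3=2r-1$,

$$B(\bar z_i)=\omega_i=2\left(r-\tfrac12\right)\omega_{i-1}=H_0(z_i).$$

So $z_i$ is chosen next and is made false at rate $0$. After $z_1$ is assigned, the reduced formula is $\phi$, and the rate and all debts are zero.

Put $S=\omega_0+2\sum_{i=1}^{K-1}\omega_i$. Then

$$\mathrm{wt}_{\rm alg}(\phi')=\mathrm{wt}_{\rm alg}(\phi)+S+\omega_K,\qquad \mathrm{wt}_{\rm opt}(\phi')\ge V+U+S,$$

where the second bound comes from making all $z_i$ and all $\ell_j$ true. As $K\to\infty$, we have $\omega_K\to0$ and $S\to U/r$. Moreover,

$$(1-\rho)U+U/r=\rho\,(U+U/r).$$

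Together with (14), this shows that for large $K$ the ratio on $\phi'$ is at most $\rho+o(1)$. Corollary 4.2 gives the reverse bound. ∎

Two questions remain open.

First, Theorems 4.1 and 4.3 determine the best constant in (1) for reduced data items, but they do not determine the best performance ratio. With $c/n\to\gamma$, inequalities (12) and (13) bound that ratio by

$$\frac{3+2\gamma+\gamma^2}{4+4\gamma-2\gamma^2}.$$

At $\gamma=(\sqrt{33}-5)/4$ this is Poloczek's constant $(3+\sqrt{33})/12$. The best ratio therefore lies between $0.7236$ and $0.7288$.

Second, the adversary relies on the algorithm's inability to tell an original unit clause from a shortened one. Our algorithm and its guarantee apply in Models 1–3 of [11], where clauses have names, but Theorem 4.3 does not cover those models. We do not know the best constant in (1) there.

## APPENDIX

*Proof of Lemma 3.1.*

(a) By (2), $1+T-t=(1-2at)/(2a)$. Also $\delta'(t)=2a^2(1-2at)^{-3}$. Hence $(1+T-t)\delta'=a+2\delta$. Both sides of (a) therefore have derivative $a+\delta$, and both vanish at $0$.

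(b) By (a),

$$\Theta_2(T)=\frac T2-d^*=\frac{7-3\sqrt5}{16}=\frac{r^4}8.$$

The function $\Theta_2$ is concave and is nonnegative at both endpoints, so it is nonnegative on $[0,T]$. Since $\tau_2\le1/2-a<a$, the function $at-\Theta_2(t)$ is increasing. Its value at $T$ is $r^3/2-r^4/8<0.1<1/9$.

(c) Differentiation gives $f'(t)=(r-\lambda t)\,\delta'(t)$. On $[0,T]$ we have $0<r-\lambda t<1$ and $0<\delta'(t)\le1/(4a)<1$. Thus $f$ is increasing and $f(t)-t$ is decreasing. At the left endpoint,

$$f(0)=a\left(\tfrac12-a\right)=1-\tfrac52a>0.$$

At the right endpoint, $\tau_2(T)=(3\sqrt5-7)/16=-r^4/8$. Using (2),

$$f(T)=d^*-(a+\lambda T+\lambda)\frac{r^4}8=d^*-\frac{r^4}8=\frac{\sqrt5-2}2=T-\frac a2.$$

Both bounds follow.

(d) The sequence $(k-1)r^k/2$ equals $r^3$ at $k=3$ and then decreases, since $3r/2<1$.

For the second inequality, $2m_3-r^2<0.119$ and $2m_4-r^3<0.014$, while $2m_k\le1/8$ for $k\ge5$.

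The third inequality reads $1/9\le r^4$ for $k=3$ and $2/27\le r^5$ for $k=4$. Both hold, as $r^4>0.145$ and $r^5>0.090$. For $k\ge4$, increasing $k$ by one multiplies the left side by at most $1/2$ and the right side by $r>1/2$.

(e) For $k=4,5,6$, the number $T(2m_k-r^k)$ is positive and is less than $0.033$, $0.011$, and $0.003$, respectively. These bounds are below $1/27$, $1/81$, and $1/243$. For $k\ge7$ we have $(2r)^k>4$, so $2m_k-r^k<0$. ∎
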